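# Superpolynomial Approximation Rates for Localized Shallow Networks with a Specially Chosen Activation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A localized shallow network is a sum of terms, each the product of a shallow network and of univariate networks in the coordinates. Chen and Wang proved the rate $N^{-s/d}$ for such networks with $N$ units on Besov classes. We show that their hypotheses on the activation impose no algebraic limit on the rate. There is an activation that satisfies these hypotheses, and differs from $\mathrm{ReLU}^k$ by an arbitrarily small Schwartz function, for which networks with unrestricted weights approximate the unit ball of $B^s_{p,q}$ in $L^p$ with error $O(\exp(-(\log N)^\gamma))$. This holds for all $\gamma<3/2$, $s>0$ and $d\ge2$, and also on additive classes on the cube. Ordinary shallow networks cannot beat $N^{-s/(d-1)}$ with any activation. The proof writes every step function on a grid of $n^d$ cubes exactly as a sum of $n^{o(1)}$ localized ridge functions. Conversely, for every activation the worst-case error on the cube is at least $\exp(-CN\log N)$ as soon as two variables interact, and a bounded number of ridge directions permits only algebraic rates. The exact order remains open.

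**Keywords:** localized shallow networks; ridge functions; Besov spaces; additive classes; lower bounds

**MSC:** 41A25; 41A30; 41A46; 41A63; 68T07

## 1. Introduction

The rate at which a network class approximates smooth functions depends on both the activation and the architecture. The limits of the architecture itself are found by allowing the activation to be arbitrary. We study these limits for the localized shallow networks of Chen and Wang [1], whose basic term has the form

$$c(w\cdot x)\,\psi_1(x_1)\cdots\psi_d(x_d).\tag{1}$$

For every activation that generates a B-spline and meets mild regularity conditions, they obtain the rate $N^{-s/d}$ on $B^s_{p,q}$, for $s$ below a threshold set by the activation. They obtain $N^{-s/d_0}$ on sums of functions of $d_0$ variables. Their construction spends one term on each tensor-product B-spline.

For ordinary shallow networks the limit of the architecture is known. Maiorov [2] showed that sums of $N$ arbitrary ridge functions approximate the $L^2$ Sobolev ball with the exact order $N^{-s/(d-1)}$. For all $L^p$ norms and integer $s$, see Geuchen, Salanevich, Schavemaker and Voigtlaender [3]. Maiorov and Pinkus [4] constructed one activation that attains this order. The other half of (1) behaves similarly: in the plane, sums of $N$ products $\psi_1(x_1)\psi_2(x_2)$ have the order $N^{-s}$ in $L^2$ [5]. Recent sharp results for particular activations, such as [6,7], also concern algebraic rates. To our knowledge, the best rate previously available for (1), even with arbitrary univariate functions, is $N^{-s/(d-1)}$.

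With two hidden layers the situation is entirely different. By Kolmogorov's superposition theorem, networks of a fixed size are then dense for a suitable activation [4]. That argument needs nonsmooth inner functions. Vitushkin and Henkin [8] showed that planar sums $\sum_i p_i(x)c_i(q_i(x))$, with fixed continuous $p_i$ and fixed continuously differentiable $q_i$, are nowhere dense. In (1) every inner function is linear, so one might expect the localized class to behave like the shallow one.

This paper shows that it lies strictly between the two. Let $d\ge2$ and $0<\beta<1/2$.

The first result, Theorem 3, is an exact identity. Every function that is constant on the cubes of the uniform grid of mesh $1/n$ in $[0,1)^d$ is a sum of
$$\exp\big(C(\log n)^{1/(1+\beta)}\big)$$
terms (1). The directions and the coordinate factors do not depend on the function, and the profiles $c$ depend on it linearly.

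The second result, Theorem 4, is a direct estimate for a specially constructed activation that satisfies all the hypotheses of [1]. With $M$ terms and $J\le M$ ridge directions, both sufficiently large, the $L^p$ error on the unit ball of $B^s_{p,q}$ is at most $CM^{-cs(\log J)^\beta}$. Taking $J=M$ gives the rate $\exp(-(\log N)^\gamma)$ for every $\gamma<3/2$, both on Besov classes and on additive classes on the cube (Corollary 1).

The third result, Theorem 5, is a lower bound on the cube for arbitrary measurable profiles and factors. The worst-case error is at least $c(CM)^{-2s(J+2)}$. Hence no activation does better than $\exp(-CN\log N)$, and a superpolynomial rate requires an unbounded number of directions.

### The Source of the Gain: Interpolation, Carries, and Iteration

A profile evaluated at $v+\varepsilon jy$, with $\varepsilon$ small, sees the leading digits of $v$. It also sees the digits of $jy$, masked by the later digits of $v$. If no carries occur, the digit vectors seen for $j=0,1,\dots$ lie on a line in a space of high dimension, and polynomial interpolation along that line removes the mask. This interpolation device comes from private information retrieval [9]. We use the version with derivatives due to Woodruff and Yekhanin [10]. Related protocols for evaluating a function at a sum appear in [11,12], and the use of carry-free digit vectors goes back to Behrend [13].

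To exclude carries, the profile must already know some digits of $y$. A coordinate factor can supply them, at a cost exponential in their number, and one such step saves only a power of $n$. The new ingredient is an iteration. The digits needed in one step are supplied by a further step at a much finer scale. They are arranged so that only a vanishing fraction of all digits must finally be paid for.

The encoding of arbitrary profiles in one activation follows [4], with a parity argument added to retain the B-spline required in [1]. The lower bound applies Warren's sign counting [14,15] to random sumsets. It then passes to $L^1$ by averaging, in the spirit of [16].

Section 2 gives the definitions and two classical results. Section 3 contains the construction and the direct estimates. Section 4 proves the lower bound.

## 2. Preliminaries

Throughout, $d\ge2$, $Q=[0,1)^d$, $s>0$, $1\le p\le\infty$ and $0<q\le\infty$. We write $\|t\|_{\mathbb T}$ for the distance from $t\in\mathbb R$ to $\mathbb Z$, and $\equiv$ for coordinatewise congruence modulo $1$. A *step function* on $[0,1)$ is constant on each member of a finite partition into intervals, possibly degenerate. The *$n$-grid* is the partition of $Q$ into $n^d$ half-open cubes of side $1/n$. An *$n$-grid function* is constant on each of these cubes.

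**Definition 1** (Besov and additive classes). Fix an integer $r>\max(s,1)$, and let $\omega_r(f,t)_p$ be the $r$th modulus of smoothness on a bounded Lipschitz domain $\Omega$. The space $B^s_{p,q}(\Omega)$ consists of the $f\in L^p(\Omega)$ with
$$|f|_{B^s_{p,q}(\Omega)}:=\big\|t^{-s}\omega_r(f,t)_p\big\|_{L^q((0,1),dt/t)}<\infty .$$
For $1\le d_0\le d$, the class $\mathcal S^s_{d_0}$ consists of the functions $f(x)=\sum_{|T|=d_0}g_T(x_T)$ on $(0,1)^d$, where $T\subseteq\{1,\dots,d\}$ and $g_T\in B^s_{p,q}((0,1)^{d_0})$. Its seminorm $|f|_{\mathcal S^s_{d_0}}$ is the infimum of $\sum_T|g_T|_{B^s_{p,q}}$ over all such decompositions.

Constants may depend on $r$ without further mention.

**Definition 2** (Localized shallow networks [1]). For measurable $\sigma:\mathbb R\to\mathbb R$, let $\mathcal N_\nu(\sigma;d)$ be the set of sums of $\nu$ units $a\sigma(w\cdot x+b)$ on $\mathbb R^d$. The class $\mathcal N^b_N(\sigma;d)$ consists of the functions
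$$\sum_{i=1}^M g_i(x)\prod_{l=1}^d\psi_{i,l}(x_l),\qquad g_i\in\mathcal N_{\nu'}(\sigma;d),\quad \psi_{i,l}\in\mathcal N_{\nu''}(\sigma;1),\quad M(\nu'+d\nu'')\le N .$$
The weights are unrestricted. The $L^p(\Omega)$ distance from $f$ to this class is denoted by $E^b_N(f)_{L^p(\Omega)}$.

**Definition 3** (Localized ridge sums). The class $\mathcal R_{M,J}$ consists of the functions
$$\sum_{i=1}^Mc_i(w_i\cdot x)\prod_{l=1}^d\psi_{i,l}(x_l),$$
where $c_i,\psi_{i,l}:\mathbb R\to\mathbb R$ are measurable and at most $J$ distinct vectors occur among the *directions* $w_i$. The subclass in which every $c_i$ and $\psi_{i,l}$ belongs to $\mathcal N_1(\sigma;1)$ is $\mathcal R_{M,J}(\sigma)$.

Taking $\nu'=\nu''=1$ for the first inclusion, and expanding each $g_i$ into its units for the second, we have
$$\mathcal R_{M,J}(\sigma)\subseteq\mathcal N^b_{(d+1)M}(\sigma;d),\qquad \mathcal N^b_N(\sigma;d)\subseteq\mathcal R_{N,N}.\tag{2}$$

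We call $\sigma$ *admissible* if it satisfies Assumptions 1 and 2 of [1]. These require that $\sigma$ be non-polynomial and bounded in modulus by a polynomial, that it have a locally integrable derivative of some order $r_\sigma\ge1$, and that a cardinal B-spline of order at least $r_\sigma+1$ belong to some $\mathcal N_{\nu_0}(\sigma;1)$. Our direct estimates use the following property.

**Assumption 1** (Dense units). The activation $\sigma$ is continuous, and $\mathcal N_1(\sigma;1)$ is dense in $C(I)$ for every compact interval $I$.

Two classical results are used without proof.

**Theorem 1** (Spline approximation). *Let $\Omega\subseteq(0,1)^d$ be a Lipschitz domain, let $f\in B^s_{p,q}(\Omega)$, and let $n$ be a power of two. There is $F\in C([0,1]^d)$, equal on each cube of the $n$-grid to a polynomial of degree less than $r$ in each variable, such that*
$$\|f-F\|_{L^p(\Omega)}\le Cn^{-s}|f|_{B^s_{p,q}(\Omega)},\qquad C=C(\Omega,s,p,q).$$

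For the cube this is the quasi-interpolant estimate of [17]. For a general Lipschitz domain one first subtracts a polynomial and extends [18]. The inclusion $\Omega\subseteq(0,1)^d$ is only a normalization, since our approximating classes are invariant under translations and dilations.

**Theorem 2** (Sign patterns [14,15]). *A list of $V$ real polynomials of degree at most $\Delta$ in $\ell$ variables, where $\Delta\ge1$ and $\ell\le V$, takes at most $(8e\Delta V/\ell)^\ell$ sign vectors in $\{-1,0,1\}^V$.*

## 3. The Construction: Exact Representations and Direct Estimates

Lemma 1 provides the activation. Lemmas 2 and 3 carry out one step of the iteration, and Lemmas 4 and 5 arrange the steps in a chain. Theorem 3 is the resulting identity, from which the direct estimates follow.

**Lemma 1** (An admissible activation with dense units). *For every integer $k\ge1$ and every $\eta>0$ there is a Schwartz function $\tau$ with $\|\tau\|_\infty\le\eta$ such that $\sigma_*(t)=t_+^k+\tau(t)$ is admissible and satisfies Assumption 1.*

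**Proof of Lemma 1.** Enumerate the polynomials with rational coefficients as $p_1,p_2,\dots$. Take $\chi\in C_c^\infty(-1,2)$ with $\chi=1$ on $[0,1]$, and choose $\delta_i>0$ with $\delta_i\|\chi p_i\|_{C^i}\le\eta2^{-i}$. Put
$$\tau_0(t)=\sum_{i\ge1}\delta_i(\chi p_i)(t+3i),\qquad\tau(t)=\tau_0(t)+(-1)^k\tau_0(-t).$$
The summands of $\tau_0$ have disjoint supports in the negative half-line. Thus $\tau$ is a Schwartz function with $\|\tau\|_\infty\le\eta$. For $t\in[0,1]$ we have $\sigma_*(t-3i)=\delta_ip_i(t)$. The Weierstrass theorem and an affine change of variable give Assumption 1.

The growth and regularity conditions hold with $r_\sigma=k$. By the parity of $\tau$,
$$\sigma_*(t)-(-1)^k\sigma_*(-t)=2t_+^k-t^k .$$
The cardinal B-spline of order $k+1$ is $\frac1{k!}\sum_{i=0}^{k+1}(-1)^i\binom{k+1}{i}(t-i)_+^k$, and the same finite difference annihilates $t^k$. Hence this B-spline lies in $\mathcal N_{2k+4}(\sigma_*;1)$. $\square$

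The next lemma is a form of the interpolation argument of [10].

**Lemma 2** (Removal of an additive mask). *Let $K,\rho\ge1$ be integers, and let $P$ be a polynomial on $\mathbb R^\rho$ of total degree less than $K\rho$. There are polynomials $P_{j,\alpha}$ such that*
$$P(z)=\sum_{j=0}^{K-1}\ \sum_{|\alpha|<\rho}z^\alpha P_{j,\alpha}(\zeta+jz)\qquad\text{for all }z,\zeta\in\mathbb R^\rho.\tag{3}$$
*The sum has at most $K4^\rho$ terms.*

**Proof of Lemma 2.** By linearity we may assume that $P$ is homogeneous of degree $m<K\rho$. Then $P(z)$ is the coefficient of $t^m$ in $g(t)=P(\zeta+tz)$. By Hermite interpolation, this coefficient is a linear combination of the numbers $g^{(i)}(j)$ with $0\le j<K$ and $0\le i<\rho$. The weights depend only on $m$, $K$ and $\rho$. Since
$$g^{(i)}(j)=\sum_{|\alpha|=i}\frac{i!}{\alpha!}\,z^\alpha(\partial^\alpha P)(\zeta+jz),$$
we obtain (3). The number of multi-indices is $\binom{2\rho-1}{\rho}\le4^\rho$. $\square$

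During the construction the profiles will be allowed to depend on finitely many extra data about $x$. We call these data labels, and we remove them step by step.

**Definition 4** (Labels and refinements). A *label* is a step function $\pi$ from $[0,1)$ onto a finite set, whose size is denoted by $\#\pi$. Let $K\ge1$ be an integer. The label is *$K$-fine for* $\lambda\in\mathbb R^h$ if
$$\pi(y)=\pi(y')\quad\Longrightarrow\quad\|\lambda_i(y-y')\|_{\mathbb T}\le\frac1{8K}\ \text{ for all }i .$$
In that case, choose a point $y_a$ with $\pi(y_a)=a$ for each value $a$, and define $\theta(y)\in\mathbb R^h$ by
$$\theta(y)\equiv(y-y_{\pi(y)})\lambda,\qquad|\theta(y)|_\infty\le\frac1{8K}.\tag{4}$$
Let $A$ be an integer $\rho\times h$ matrix, $1\le\rho\le h$, such that $A\lambda=0$ and each row has $\ell^1$ norm at most $2K^2$. Put
$$z(y)=A\theta(y),\qquad\pi^+(y)=(\pi(y),z(y)).$$
We call $\pi^+$ a *$(K,h)$-refinement* of $\pi$.

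The vector $\theta(y)-(y-y_{\pi(y)})\lambda$ is an integer-valued step function, and $A\lambda=0$. Therefore $z$ is a step function with values in
$$\mathcal Z=\big(\mathbb Z\cap[-K/4,K/4]\big)^\rho .$$
In particular, $\pi^+$ is a label.

**Definition 5** (Labelled terms). Assign a label to each of the coordinates $x_2,\dots,x_d$, and let $\boldsymbol\pi(x)$ be the list of their values at $x$. A *$\boldsymbol\pi$-term* with direction $w\in\mathbb R^d$ and margin $\delta>0$ is a function
$$\Psi(x)\,G(w\cdot x,\boldsymbol\pi(x)),\qquad x\in Q,$$
where $\Psi(x)=\prod_l\psi_l(x_l)$ is a product of step functions, $G$ is continuous in its first argument on $\mathbb R$, and
$$G(w\cdot x+t,\boldsymbol\pi(x))=G(w\cdot x,\boldsymbol\pi(x))\qquad\text{whenever }\Psi(x)\ne0,\ |t|\le\delta.\tag{5}$$

**Lemma 3** (Removal of one refinement). *Let $\boldsymbol\pi^+$ be obtained from $\boldsymbol\pi$ by replacing the label $\pi$ of one coordinate $x_l$ by a $(K,h)$-refinement $\pi^+$. Let $\delta>0$ and $\varepsilon=\delta/(8K)$. Every $\boldsymbol\pi^+$-term $\Psi G$ with direction $w$ and margin $\delta$ is a sum of at most $K(4d)^{3dh}$ $\boldsymbol\pi$-terms with directions*
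$$w+\varepsilon je_l,\qquad0\le j<K .$$
*They have a common margin $\delta'>0$ that depends only on $\delta$ and the refinement. Their product factors do not depend on $G$, and their profiles depend linearly on $G$.*

**Proof of Lemma 3.** Write $y=x_l$, $v=w\cdot x$ and $v_j=v+\varepsilon jy$. The labels of the other coordinates act only as parameters, so we omit them and write the profile as $G(t,a,z)$. We set $G(t,a,z)=0$ if $(a,z)$ is not a value of $\pi^+$.

*Step 1: localization.* Put $\omega=(1/\delta,\lambda/\varepsilon)\in\mathbb R^{1+h}$, and divide $[0,1)^{1+h}$ into cubes of side $1/(4d)$. For each coordinate $i$, classify $x_i$ by the cube that contains the fractional part of $w_ix_i\omega$. This partitions $Q$ into at most $(4d)^{d(h+1)}$ sets $E$ whose indicators are products of step functions.

Fix $E$, and let $(\mu_0,\mu)$ be the sum of the centres of its $d$ cubes. For $x\in E$ there are $\xi_0(x)\in\mathbb R$ and $\xi(x)\in\mathbb R^h$ with
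$$v/\delta-\mu_0\equiv\xi_0,\qquad(v/\varepsilon)\lambda-\mu\equiv\xi,\qquad|\xi_0|\le\tfrac18,\quad|\xi|_\infty\le\tfrac18.\tag{6}$$

*Step 2: two quantities that can be read from $v_j$.* Let $\langle\cdot\rangle$ be a continuous $1$-periodic function with $\langle t\rangle=t$ for $|t|\le1/3$. We apply it to vectors coordinatewise. Define the continuous functions
$$Y(t)=t-\delta\langle t/\delta-\mu_0\rangle,\qquad Z_{j,a}(t)=A\big\langle(t/\varepsilon-jy_a)\lambda-\mu\big\rangle .$$
Put $\delta'=1/(12|\omega|_\infty)$. Let $x\in E$, $a=\pi(y)$, $0\le j<K$ and $|t|\le\delta'$. By (4) and (6),
$$\frac{v_j+t}{\delta}-\mu_0\equiv\xi_0+\frac{\varepsilon jy}{\delta}+\frac t\delta,\qquad\Big(\frac{v_j+t}{\varepsilon}-jy_a\Big)\lambda-\mu\equiv\xi+j\theta(y)+\frac t\varepsilon\lambda .$$
Every coordinate of the two right-hand sides has modulus at most $\frac18+\frac18+\frac1{12}=\frac13$. Using $A\lambda=0$, we conclude that
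$$Y(v_j+t)=v-\delta\xi_0,\qquad Z_{j,a}(v_j+t)=A\xi+jz(y).\tag{7}$$

*Step 3: interpolation.* Each factor of the product set $\mathcal Z$ has at most $K$ elements. For $z'\in\mathcal Z$, tensor-product Lagrange interpolation gives a polynomial $L^{z'}$ of total degree at most $\rho(K-1)$ that equals $1$ at $z'$ and $0$ on the rest of $\mathcal Z$. Let $L^{z'}_{j,\alpha}$ be the polynomials that Lemma 2 associates with it. Define
$$\Psi_{E,\alpha}(x)=\Psi(x)\mathbf 1_E(x)z(y)^\alpha,\qquad G_{E,j,\alpha}(t,a)=\sum_{z'\in\mathcal Z}G(Y(t),a,z')\,L^{z'}_{j,\alpha}(Z_{j,a}(t)).$$
The right-hand sides of (7) do not depend on $t$. Hence $\Psi_{E,\alpha}(x)G_{E,j,\alpha}(v_j,\pi(y))$ is a $\boldsymbol\pi$-term with margin $\delta'$.

For $x\in E$, apply (7), then (3) with $\zeta=A\xi$, and finally (5):
$$\begin{aligned}\sum_{j,\alpha}\Psi_{E,\alpha}(x)G_{E,j,\alpha}(v_j,\pi(y))&=\Psi(x)\sum_{z'\in\mathcal Z}G(v-\delta\xi_0,\pi(y),z')\,L^{z'}(z(y))\\&=\Psi(x)\,G(v-\delta\xi_0,\pi(y),z(y))\\&=\Psi(x)\,G(v,\pi^+(y)).\end{aligned}$$
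Outside $E$ the left-hand side vanishes. Summing over $E$ gives the representation. The number of terms is at most $(4d)^{d(h+1)}K4^\rho\le K(4d)^{3dh}$. The assertions about dependence on $G$ follow from the formulas. $\square$

We next choose refinements that gain much precision while losing few frequencies.

**Lemma 4** (Gain of precision). *Let $b,\rho,K\ge1$ and $\kappa\ge2$ be integers with $\kappa^b\le K^2$. For every $\lambda'\in\mathbb R^{b\rho}$ there is $\lambda\in\mathbb R^{(b+1)\rho}$ with the following property. Every label that is $K$-fine for $\lambda$ has a $(K,(b+1)\rho)$-refinement that is $(\kappa-1)K$-fine for $\lambda'$.*

**Proof of Lemma 4.** Split $\lambda'$ into $\rho$ blocks of length $b$. For a block $(\lambda'_1,\dots,\lambda'_b)$, put $\lambda'_0=\lambda'_{b+1}=0$ and define the corresponding block of $\lambda$ by
$$\lambda_i=\lambda'_i-\kappa\lambda'_{i+1},\qquad0\le i\le b.\tag{8}$$
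Let $A$ have one row for each block, with entries $(1,\kappa,\dots,\kappa^b)$ on that block and zeros elsewhere. The sum $\sum_i\kappa^i\lambda_i$ telescopes to zero, so $A\lambda=0$. Each row has $\ell^1$ norm at most $2\kappa^b\le2K^2$. Thus $A$ defines a refinement $\pi^+$ of any label $\pi$ that is $K$-fine for $\lambda$.

Suppose that $\pi^+(y)=\pi^+(y')$. Put $\eta=1/(8K)$ and $\vartheta=\theta(y)-\theta(y')$. Then $A\vartheta=0$, $\vartheta\equiv(y-y')\lambda$, and $|\vartheta|_\infty\le1/4$. Since $\pi$ is $K$-fine, it follows that $|\vartheta|_\infty\le\eta$.

In a given block, define
$$t_0=0,\qquad t_{i+1}=(t_i-\vartheta_i)/\kappa\quad(0\le i\le b).$$
Induction gives $|t_i|\le\eta/(\kappa-1)$. Moreover, $\kappa^{b+1}t_{b+1}=-\sum_i\kappa^i\vartheta_i=0$. By (8), the numbers $s_i=\lambda'_i(y-y')$ satisfy $s_i\equiv\vartheta_i+\kappa s_{i+1}$, while $t_i=\vartheta_i+\kappa t_{i+1}$. As $s_{b+1}=t_{b+1}=0$ and $\kappa$ is an integer, downward induction gives $s_i\equiv t_i$. Hence $\|s_i\|_{\mathbb T}\le1/(8(\kappa-1)K)$. $\square$

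**Remark 1** (The digit picture). For $b=1$ and $\kappa=K^2$, the label essentially knows the first and third base-$K$ digits of $\lambda'_1y$ modulo $1$, and the refinement supplies the second. After iteration, only a middle-third Cantor set of digits has to be known initially. Larger $b$ is more efficient: $\log K$ is multiplied by about $1+2/b$, while the number of frequencies is divided by only $1+1/b$.

**Lemma 5** (A chain of refinements). *Let $0<\beta<1/2$. For every integer $n\ge2$ and every real $u\ge1$ there are labels $\pi_0,\dots,\pi_R$ such that each $\pi_{\nu+1}$ is a $(K_\nu,h_\nu)$-refinement of $\pi_\nu$, the value $\pi_R(y)$ determines $\lfloor ny\rfloor$, and*
$$\sum_{\nu<R}\log K_\nu\le Cu,\qquad\log\#\pi_0+\sum_{\nu<R}h_\nu\le C\big(u+u^{-\beta}\log n\big),\tag{9}$$
*with $C=C(\beta)$.*

**Proof of Lemma 5.** Since $1-\beta>1/2$, we can fix an integer $b\ge2$ with
$$1+1/b\le(1+2/b)^{1-\beta}.\tag{10}$$
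Let $R\ge0$ be the least integer with $(1+2/b)^R\ge u$. Then $(1+2/b)^R\le2u$.

*Precisions.* Put
$$K_0=2^b,\qquad\kappa_\nu=\lfloor K_\nu^{2/b}\rfloor,\qquad K_{\nu+1}=(\kappa_\nu-1)K_\nu .$$
Then $K_\nu^{2/b}\ge4$, so $\frac12K_\nu^{1+2/b}\le K_{\nu+1}\le K_\nu^{1+2/b}$. The left inequality says that $\log_2K_\nu-b/2$ grows by a factor of at least $1+2/b$ in each step. Therefore
$$\tfrac b2(1+2/b)^\nu\le\log_2K_\nu\le b(1+2/b)^\nu .$$
This proves the first bound in (9). It also shows that $\log_2K_R\ge u$.

*Frequencies.* Let $H=\lceil u^{-1}\log_2n\rceil$, so that $K_R^H\ge n$. Put $h_R=H$ and
$$\lambda^{(R)}=\tfrac12\big(1,K_R,\dots,K_R^{H-1}\big).$$
For $\nu=R-1,\dots,0$, pad $\lambda^{(\nu+1)}$ with zeros to length $b\lceil h_{\nu+1}/b\rceil$ and apply Lemma 4 with $K_\nu$ and $\kappa_\nu$. This yields a vector $\lambda^{(\nu)}$ of length
$$h_\nu=(b+1)\lceil h_{\nu+1}/b\rceil\le(1+1/b)h_{\nu+1}+b .$$
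Thus $h_\nu+b^2\le(1+1/b)(h_{\nu+1}+b^2)$. Summing a geometric series and using (10), we get
$$\sum_{\nu=0}^Rh_\nu\le(b+1)(2u)^{1-\beta}(H+b^2)\le C\big(u+u^{-\beta}\log n\big).\tag{11}$$

*Labels.* Let $\pi_0(y)$ record the parity of $\lfloor ny\rfloor$ and, for each $i$, which of $8K_0$ equal subintervals of $[0,1)$ contains the fractional part of $\lambda^{(0)}_iy$. This label is $K_0$-fine for $\lambda^{(0)}$, and $\#\pi_0\le2(8K_0)^{h_0}$. Together with (11), this proves the second bound in (9). Lemma 4 now gives successive refinements $\pi_\nu$ that are $K_\nu$-fine for $\lambda^{(\nu)}$.

Finally, suppose that $\pi_R(y)=\pi_R(y')$, and put $t=(y-y')/2$. For $0\le i<H$, if $|K_R^it|\le1/2$, then fineness gives $|K_R^it|\le1/(8K_R)$, and hence $|K_R^{i+1}t|\le1/8$. Starting from $|t|<1/2$, we obtain $|y-y'|\le K_R^{-H}/4<1/n$. The integers $\lfloor ny\rfloor$ and $\lfloor ny'\rfloor$ therefore differ by at most one. They have the same parity, so they are equal. $\square$

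**Theorem 3** (Exact representation of grid functions). *Let $d\ge2$ and $0<\beta<1/2$. There is $C_1=C_1(d,\beta)\ge1$ with the following property. For every integer $n\ge2$ and every $u\ge1$ there are products of step functions $\Psi_1,\dots,\Psi_M$ and vectors $w_1,\dots,w_M\in\mathbb R^d$, of which $J$ are distinct, with*
$$\log M\le C_1\big(u+u^{-\beta}\log n\big),\qquad\log J\le C_1u,\tag{12}$$
*such that every $n$-grid function $F$ can be written as*
$$F(x)=\sum_{i=1}^Mc_i(w_i\cdot x)\Psi_i(x)\qquad\text{for all }x\in Q .$$
*The profiles $c_i$ are continuous and depend linearly on $F$. In particular, for $n\ge3$ the choice $u=(\log n)^{1/(1+\beta)}$ gives $\log M\le2C_1(\log n)^{1/(1+\beta)}$.*

**Proof of Theorem 3.** Take the chain of Lemma 5, and assign the label $\pi_R$ to each of $x_2,\dots,x_d$. Then
$$F(x)=\Phi(\lfloor nx_1\rfloor,\boldsymbol\pi(x))$$
for an array $\Phi$ that depends linearly on $F$. Let $\varphi$ be continuous, equal to $1$ on $[-\frac14,\frac54]$, and zero outside $[-\frac12,\frac32]$. Then
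$$F(x)=\sum_{m=0}^1\mathbf 1_{\{\lfloor nx_1\rfloor-m\text{ even}\}}\sum_{\substack{0\le i<n\\ i-m\text{ even}}}\Phi(i,\boldsymbol\pi(x))\,\varphi(nx_1-i).$$
This is a sum of two $\boldsymbol\pi$-terms with direction $e_1$ and margin $1/(4n)$.

For each of $x_2,\dots,x_d$ in turn, apply Lemma 3 to all current terms $R$ times, passing from $\pi_R$ down to $\pi_0$. At every stage the terms have a common margin, so they use the same $\varepsilon$. The step from $\pi_{\nu+1}$ to $\pi_\nu$ therefore multiplies the number of directions by at most $K_\nu$. It multiplies the number of terms by at most $K_\nu(4d)^{3dh_\nu}$.

When all labels equal $\pi_0$, remove them by writing
$$\Psi(x)G(w\cdot x,\boldsymbol\pi(x))=\sum_{\mathbf a}\Psi(x)\mathbf 1_{\{\boldsymbol\pi(x)=\mathbf a\}}\,G(w\cdot x,\mathbf a).$$
Each indicator is a product of step functions. We obtain a representation of the required form with
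$$M\le2\Big(\#\pi_0\prod_{\nu<R}K_\nu(4d)^{3dh_\nu}\Big)^{d-1},\qquad J\le\Big(\prod_{\nu<R}K_\nu\Big)^{d-1}.$$
Now (9) gives (12). In every step the directions, margins and product factors are independent of $F$, and the profiles are linear in $F$. $\square$

We apply this identity to the coefficients of a spline approximant.

**Theorem 4** (Direct estimate). *Let $\sigma$ satisfy Assumption 1, let $d\ge2$, let $\Omega\subseteq(0,1)^d$ be a Lipschitz domain, and let $0<\beta<1/2$. There are $c>0$ and $J_0$, depending only on $d$ and $\beta$, and $C=C(\Omega,s,p,q)$, such that*
$$\inf_{g\in\mathcal R_{M,J}(\sigma)}\|f-g\|_{L^p(\Omega)}\le C\,M^{-cs(\log J)^\beta}\,|f|_{B^s_{p,q}(\Omega)}\tag{13}$$
*for all $f\in B^s_{p,q}(\Omega)$ and all integers $J\ge J_0$ and $M\ge\max(J,r^{2d})$.*

**Proof of Theorem 4.** Put $J_0=e^{4C_1}$, $c=(4C_1)^{-1-\beta}$ and $u=(\log J)/(4C_1)\ge1$. Let
$$n_*=M^{u^\beta/(4C_1)}=M^{c(\log J)^\beta}\ge e,$$
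and let $n$ be the largest power of two not exceeding $n_*$. Then $n\ge2$ and $n>n_*/2$. The spline $F$ of Theorem 1 approximates $f$ with the error stated in (13). It suffices to show that $F$ lies in the uniform closure of $\mathcal R_{M,J}(\sigma)$ on $[0,1]^d$.

For these values of $n$ and $u$, Theorem 3 uses at most $J^{1/4}M^{1/4}\le\sqrt M$ terms and at most $J$ directions. On $Q$ we have $F=\sum_\alpha x^\alpha F_\alpha$, with $r^d$ monomials $x^\alpha$ and $n$-grid functions $F_\alpha$. Represent all the $F_\alpha$ with the same directions, and absorb the monomials into the product factors. Since $r^d\sqrt M\le M$, this gives
$$F(x)=\sum_{i=1}^Mc_i(w_i\cdot x)\Psi_i(x),\qquad x\in Q,$$
with at most $J$ directions. The $c_i$ are continuous, and each $\Psi_i$ is a product of bounded measurable univariate functions.

For $0<\eta<1$ and $x\in[0,1]^d$, put
$$S_\eta g(x)=\int_Qg\big((1-\eta)x+\eta t\big)\,dt .$$
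Each $S_\eta\Psi_i$ is a product of continuous univariate functions. By the uniform continuity of $F$, and of the $c_i$ on compact intervals,
$$S_\eta F-F\to0\qquad\text{and}\qquad S_\eta F-\sum_{i=1}^Mc_i(w_i\cdot x)\,S_\eta\Psi_i\to0$$
uniformly as $\eta\to0$. For fixed $\eta$, Assumption 1 allows us to approximate each $c_i$, and each factor of $S_\eta\Psi_i$, arbitrarily well by a single unit on the relevant compact interval. The resulting functions belong to $\mathcal R_{M,J}(\sigma)$. $\square$

**Corollary 1** (Superpolynomial rates). *Let $\sigma$ satisfy Assumption 1, as the admissible activation of Lemma 1 does, and let $1<\gamma<3/2$.*

(i) *Let $d\ge2$, and let $\Omega\subseteq(0,1)^d$ be a Lipschitz domain. For $N\ge N_0(\Omega,s,p,q,\gamma)$ and every $f\in B^s_{p,q}(\Omega)$,*
$$E^b_N(f)_{L^p(\Omega)}\le\exp\big(-(\log N)^\gamma\big)\,|f|_{B^s_{p,q}(\Omega)} .$$

(ii) *Let $2\le d_0\le d$, and put $X=N\big/\big((d+1)\binom d{d_0}\big)$. There is $X_0=X_0(d_0,s,p,q,\gamma)$, independent of $d$, such that for $X\ge X_0$ and every $f\in\mathcal S^s_{d_0}$,*
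$$E^b_N(f)_{L^p((0,1)^d)}\le\exp\big(-(\log X)^\gamma\big)\,|f|_{\mathcal S^s_{d_0}} .$$

**Proof of Corollary 1.** Choose $\beta\in(\gamma-1,1/2)$. For $J=M$, the factor in (13) is $C\exp(-cs(\log M)^{1+\beta})$. Since $1+\beta>\gamma$, part (i) follows from (2) with $M=\lfloor N/(d+1)\rfloor$.

For (ii), write $f=\sum_Tg_T(x_T)$, and apply Theorem 4 to each $g_T$ in dimension $d_0$ with $J=M=\lfloor X\rfloor$. Complete each term by the factor $1$ in the remaining coordinates. This factor is a single unit with zero inner weight. The sum of the approximants has $\binom d{d_0}M$ terms of $d+1$ units each, so it lies in $\mathcal N^b_N(\sigma;d)$.

A function of $x_T$ has the same $L^p$ norm on $(0,1)^d$ as on $(0,1)^{d_0}$. For large $X$, the triangle inequality therefore bounds the error by $\exp(-(\log X)^\gamma)\sum_T|g_T|_{B^s_{p,q}}$. Take the infimum over all decompositions. $\square$

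**Remark 2** (Scope of the construction). The networks above have $\nu'=\nu''=1$, so the gain does not rely on growing block sizes. For $d_0=1$ the error is zero under Assumption 1 once $N\ge d(d+1)$. Corollary 1 also holds, with three times as many units, for the analytic sigmoid of [4], three units of which approximate any continuous profile. The weights are not controlled, and nothing is asserted for $\mathrm{ReLU}^k$ itself.

## 4. The Limit of Improvement: A Lower Bound for Arbitrary Activations

Arbitrary profiles have infinitely many parameters, and on a fixed grid a single ridge function can interpolate any data. We therefore test an approximant on point sets adapted to its own directions. The target must be difficult on all such sets at once.

Fix integers $1\le J\le M$, and put
$$D=J+2,\qquad B=2000M,\qquad V=B^D,\qquad n=8DV^2,\qquad\mathcal I=\{1,\dots,B\}^D .$$
A *configuration* is a family of points of $(0,1)^2$ of the form
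$$x(\mathbf i)=\sum_{j=1}^Dy_{j,i_j},\qquad\mathbf i\in\mathcal I,\quad y_{j,i}\in\mathbb R^2 .$$
It is *separated* if its $V$ points lie in distinct squares of the planar $n$-grid.

Let $\Sigma\subseteq\{-1,0,1\}^{\mathcal I}$ be the set of sign vectors of the arrays
$$\sum_{m=1}^Ma_m(\mathbf i)\,b_m(\mathbf i)\,c_m(\mathbf i),\tag{14}$$
where $a_m$ does not depend on $i_1$, $b_m$ does not depend on $i_2$, and $c_m$ does not depend on $i_{j(m)}$ for some $j(m)\in\{3,\dots,D\}$.

**Lemma 6** (One sign pattern for all configurations). *There is an $n$-grid function $\epsilon:[0,1)^2\to\{-1,1\}$ such that, for every separated configuration and every $\varsigma\in\Sigma$, we have $\epsilon(x(\mathbf i))\ne\varsigma(\mathbf i)$ for at least $V/4$ indices $\mathbf i$.*

**Proof of Lemma 6.** Write $L=2000$. For each of the $J^M$ choices of the indices $j(m)$, the $V$ entries of (14) are cubic polynomials in $3MB^{D-1}=3V/L$ variables. Also $M\log J\le B^2\le V/L$. Theorem 2 gives
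$$\log\#\Sigma\le\big(1+3\log(8eL)\big)V/L .$$

Call the map that sends $\mathbf i$ to the grid square containing $x(\mathbf i)$ the *type* of a configuration. The type is determined by the signs of $2V(n+1)$ affine functions of the $2DB$ coordinates of the $y_{j,i}$. By Theorem 2, the number of types is at most
$$\big(16eV(n+1)\big)^{2DB}\le V^{10DB}.$$
Since $D^2\le9\cdot2^{D-3}$ for $D\ge3$, the logarithm of this number is at most $10D^2B^2\le90V/L$. Hence the number of pairs consisting of a type and an element of $\Sigma$ is at most
$$\exp\Big(\big(91+3\log(8eL)\big)V/L\Big)<e^{V/8}.$$

Choose the values of $\epsilon$ independently and uniformly. For a fixed separated type and a fixed $\varsigma$, the $V$ events $\epsilon(x(\mathbf i))=\varsigma(\mathbf i)$ are independent, and each has probability at most $1/2$. By Hoeffding's inequality, more than $3V/4$ of them occur with probability at most $e^{-V/8}$. A union bound completes the proof. $\square$

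**Theorem 5** (Lower bound for localized ridge sums). *Let $2\le d_0\le d$ and $1\le J\le M$. There is a smooth function $f$ of $(x_1,x_2)$ with $\|f\|_\infty\le1$ and $|f|_{\mathcal S^s_{d_0}}\le1$ such that*
$$\|f-g\|_{L^1((0,1)^d)}\ge c\,(4000M)^{-2s(J+2)}\qquad\text{for all }g\in\mathcal R_{M,J},\tag{15}$$
*where $c=c(s,q)>0$.*

**Proof of Theorem 5.** Fix a smooth $\mathbb Z^2$-periodic function $\phi$ with $0\le\phi\le1$ that vanishes near the boundary of $[0,1]^2$ and equals $1$ on a subset of that square of measure at least $15/16$. With $\epsilon$ from Lemma 6, put
$$f_0(x)=n^{-s}\epsilon(x)\phi(nx),\qquad x\in(0,1)^2 .$$
This function is smooth, and $\omega_r(f_0,t)_\infty\le Cn^{-s}\min(1,(nt)^r)$. The same estimate holds when $f_0$ is regarded as a function of $d_0$ variables. Since $r>s$, there is $C_2=C_2(s,q)\ge1$ such that $f=f_0/C_2$ satisfies the two required bounds.

Fixing $x_3,\dots,x_d$ turns an element of $\mathcal R_{M,J}$ into an element of the corresponding planar class. The class is closed under scalar multiplication, and $n=8DB^{2D}\le(2B)^{2D}$. By Fubini's theorem it therefore suffices to prove that
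$$\|f_0-g\|_{L^1((0,1)^2)}\ge n^{-s}/64\tag{16}$$
for every planar $g\in\mathcal R_{M,J}$.

Let $w_1,\dots,w_J$ list the directions of $g$, with repetitions if necessary. Put $\mathbf v_1=(0,1)$ and $\mathbf v_2=(1,0)$, and let $\mathbf v_{j+2}$ be a unit vector orthogonal to $w_j$. Consider the random configuration
$$x(\mathbf i)=x_0+\sum_{j=1}^Dt_{j,i_j}\mathbf v_j ,$$
where $x_0$ is uniform on $[\frac14,\frac34]^2$, the $t_{j,i}$ are uniform on $[0,\frac1{5D}]$, and all these variables are independent. It has three properties.

(a) The array $g(x(\mathbf i))$ has the form (14), by the choice of the $\mathbf v_j$. Its sign vector thus belongs to $\Sigma$.

(b) Each $x(\mathbf i)$ lies in $(0,1)^2$ and has density at most $4$. As $n$ is even, $nx(\mathbf i)$ is uniformly distributed modulo $\mathbb Z^2$.

(c) The configuration is separated with probability at least $1/2$. To see this, let $i_j\ne i'_j$, and condition on all variables except $t_{j,i_j}$. Then $x(\mathbf i')$ is fixed, and $x(\mathbf i)$ is uniform on a segment of length $1/(5D)$. The two points share a grid square with probability at most $5\sqrt2D/n<8D/n$. The sum of these probabilities over all pairs is at most $4DV^2/n=1/2$.

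By (a), (c) and Lemma 6, the expected proportion of indices with $\operatorname{sgn}g(x(\mathbf i))\ne\epsilon(x(\mathbf i))$ is at least $1/8$. By (b), the expected proportion with $\phi(nx(\mathbf i))\ne1$ is at most $1/16$. At an index where the signs differ and $\phi(nx(\mathbf i))=1$, we have $|f_0-g|(x(\mathbf i))\ge n^{-s}$. The density bound in (b) now gives
$$4\|f_0-g\|_{L^1((0,1)^2)}\ge\frac1V\sum_{\mathbf i\in\mathcal I}\mathbb E\,|f_0-g|(x(\mathbf i))\ge\frac{n^{-s}}{16},$$
which is (16). $\square$

**Corollary 2** (Two-sided bounds). *Let $\Omega=(0,1)^d$ and $2\le d_0\le d$.*

(i) *Let $\mathcal E_N(\sigma)$ be the supremum of $E^b_N(f)_{L^p(\Omega)}$ over $|f|_{\mathcal S^s_{d_0}}\le1$. For $1<\gamma<3/2$ and all sufficiently large $N$,*
$$\exp(-CN\log N)\le\inf_{\sigma\text{ measurable}}\mathcal E_N(\sigma)\le\mathcal E_N(\sigma_*)\le\exp\big(-(\log N)^\gamma\big),$$
*where $\sigma_*$ is the admissible activation of Lemma 1 and $C=C(s,q)$.*

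(ii) *For fixed $J$, let $\alpha(J)$ be the supremum of the $\alpha$ for which $\mathcal R_{M,J}$ approximates the unit ball of $B^s_{p,q}(\Omega)$ in $L^p$ with error $O(M^{-\alpha})$. For $0<\beta<1/2$ and $J\ge J_0(d,\beta)$,*
$$c(d,\beta)\,s\,(\log J)^\beta\le\alpha(J)\le2s(J+2).$$

**Proof of Corollary 2.** The lower bound in (i) follows from (2) and Theorem 5 with $M=J=N$. The upper bound is Corollary 1(ii), applied with an exponent strictly between $\gamma$ and $3/2$. Part (ii) follows from Theorem 4 and from Theorem 5 with $d_0=d$. $\square$

**Remark 3** (What remains open). For $d_0\ge2$, Corollary 2 shows that no algebraic lower bound holds for all admissible activations, and that no activation makes localized networks of a fixed size dense. It also shows that $\alpha(J)$ is finite and tends to infinity with $J$. The two bounds do not match, and we have not determined the optimal order in $N$ or the growth of $\alpha(J)$. The $J$ directions in Theorem 4 depend on $M$. We do not know whether every algebraic rate can be reached with a finite set of directions that is independent of $M$.
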